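# The Limits of Duality in Infinite Dimensional Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal value functions of stationary infinite horizon linear programs with nonnegative discounted costs and two equally likely yield outcomes per period. As functions of parameters in the first period right hand side, they are exactly the nonnegative convex functions with analytic strict epigraph. For rational data the same holds with "effectively analytic" in place of "analytic". The value function of a program specified by finitely many rational numbers can therefore fail to be Borel. It follows that this class has no exact dual problem, and no necessary and sufficient price condition for optimality, among those given by Borel conditions on prices from a Polish space. This remains true under the regularity condition of Romeijn and Smith and, separately, under complete recourse. In contrast, if no costless uncapacitated activity has a random yield, finite horizon prices always close the duality gap. One random coefficient in one such activity is enough for the impossibility result.

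## 1 Introduction

The subject of this paper is the staircase linear program

$$\min \sum_{i=1}^\infty c_i'x_i \tag{P}$$

subject to

$$A_{i,i-1}x_{i-1}+A_{ii}x_i\ge b_i,\qquad x_i\ge 0\qquad (i=1,2,\ldots),$$

where $x_0=0$, together with its natural dual

$$\max \sum_{i=1}^\infty b_i'y_i \tag{D}$$

subject to

$$A_{ii}'y_i+A_{i+1,i}'y_{i+1}\le c_i,\qquad y_i\ge 0\qquad (i=1,2,\ldots).$$

All blocks are finite dimensional, and a point is feasible only if its objective series converges. Romeijn and Smith [15] assume that

$$\liminf_{k\to\infty}y_{k+1}'A_{k+1,k}x_k\ge0\quad\text{for all feasible }x,y, \tag{1}$$

which is automatic when the off-diagonal blocks are nonnegative. Under (1) they prove weak duality. They also show that a feasible pair is optimal with equal values exactly when it satisfies complementary slackness and transversality, the latter meaning equality in (1).

Two questions remain. Which data give strong duality? And when $(D)$ leaves a gap, can optimality be recognized by some other dual problem or transversality condition? We show that neither question has an answer in terms of Borel conditions, even for programs specified by finitely many numbers.

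The programs in question model a time-invariant technology whose yields depend on one coin toss per period. Let $\sigma$ range over the finite binary words, and fix a rational discount factor $0<\alpha<1$. A *stationary program* is

$$v(z)=\inf\sum_\sigma(\alpha/2)^{|\sigma|}c'x_\sigma \tag{S}$$

subject to

$$Ax_\emptyset\ge h+Hz,\qquad G_jx_\sigma+Ax_{\sigma j}\ge b\quad(j=0,1),\qquad x_\sigma\ge0.$$

Here $c\ge0$, the matrices are finite, and $z\in\mathbb R^d$ is a vector of initial resources or requirements. Collecting the words of length $i-1$ into the $i$th block puts $(S)$ in the form $(P)$.

Our main result, theorem 4.1, says that the functions $v$ are exactly the nonnegative convex functions with analytic strict epigraph. It also identifies those that arise from rational data, and those that arise when shortages can be covered at a fixed price. The construction behind it gives:

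1. A rational program satisfying (1) for which the set of $z$ with strong duality is not Borel. This program has no exact Borel dual and no Borel price criterion for optimality (theorem 5.2 and corollary 5.3).
2. A one-parameter family with complete recourse that likewise has no such dual or criterion, and for which no countable ordinal bounds the length of value iteration (theorems 5.2 and 5.5).
3. A rational program with complete recourse whose shadow price exists and is unique, but is not the value of any effectively specified maximization problem (theorem 5.4).

Theorem 3.3 locates the cause. If no costless uncapacitated activity has a random yield, the finite horizon values converge to the true value, with no other boundedness assumption. The program in item 1 violates this hypothesis in one matrix entry. The blocks of $(S)$ double in size each period, and we make no negative claim about programs $(P)$ of bounded block size.

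Duality for $(P)$ has been established under various sufficient conditions by Grinold [4], Romeijn, Smith, and Bean [16], Romeijn and Smith [15], and Ghate [3]. Grinold and Hopkins [5] showed that weak duality can fail, and Martin, Ryan, and Stern [10] showed that interior point conditions bring in singular prices. These negative results concern particular duals. They leave room for a repair such as Ramana's exact dual for semidefinite programming [14].

In dynamic programming on Borel spaces, optimal costs are known to be lower semianalytic and not always Borel (Blackwell [2], Strauch [19], Bertsekas and Shreve [1]), and value iteration may have to be continued transfinitely (Maitra and Sudderth [9]). The classical non-Borel examples place a Borel set with non-Borel projection in the data. Here the data are rational matrices, and convexity turns out to be the only additional restriction on the value function beyond nonnegativity and definability.

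Our method is to make the feasible solutions of $(S)$ describe measures on the runs of a counter machine. Counter machines have recently been simulated by linear inequalities in *integer* variables to prove undecidability of loop termination (Zhao, Zhao, and Gan [21]; see also Karimov [7]). Our variables are real. In place of integrality we store counters on a parabola, a device related to that of Monniaux [12].

## 2 Mathematical preliminaries

All norms are maximum norms, and sequence spaces carry the product topology. As in [15], $C(x)$ and $B(y)$ are the objective functions of $(P)$ and $(D)$, and $C^*$ and $B^*$ are their optimal values. The program $(P(N))$ keeps the first $N$ blocks of $(P)$, and $(D(N))$ is its dual. Their values are $C^*(N)$ and $B^*(N)$. When $c\ge0$, the point $y=0$ is dual feasible, so $B^*(N)=C^*(N)\le C^*(N+1)\le C^*$.

An *activity* of $(S)$ is a coordinate of $x_\sigma$. It is *free* if it has zero cost and no row of the constraints is an upper bound on it alone. The program has an *outside supplier* if some activity has a column of ones in $A$ and zero columns in $G_0,G_1$. Any shortage can then be covered at a fixed price, so there is complete recourse and $v$ is finite. A *rational family* is a family of stationary programs with $A=A^0+\theta A^1$, where $\theta\in[-1,1]$ and $A^0$, $A^1$ and all other data are rational.

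A subset of a Polish (separable, completely metrizable) space $Z$ is *analytic* if it is the projection of a closed subset of $Z\times\mathbb N^{\mathbb N}$. Now let $Z$ be a finite product of copies of $\mathbb N$, $\mathbb R$, $\{0,1\}^{\mathbb N}$, $\mathbb N^{\mathbb N}$ and $\mathbb R^{\mathbb N}$. A set is *effectively analytic*, or $\Sigma^1_1$, if the closed set can be chosen so that its complement is a computably enumerable union of basic rational open sets. We use the following standard facts (Kechris [8], Moschovakis [13]).

**(F1)** Projections of Borel sets are analytic. An analytic set with analytic complement is Borel (Souslin).

**(F2)** The class $\Sigma^1_1$ contains the effectively open and effectively closed sets. It is closed under finite unions and intersections, computable preimages, quantifiers over $\mathbb N$, and existential quantifiers over the spaces above.

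**(F3)** Every analytic subset of $Z$ is a section $E_\xi$ of some $\Sigma^1_1$ set $E\subseteq\{0,1\}^{\mathbb N}\times Z$.

**(F4)** Every $\Sigma^1_1$ set of sequences $a$ over a finite alphabet has the form $\{a:\exists\beta\in\mathbb N^{\mathbb N}\ \forall l\ge1\ R(a|l,\beta|l)\}$ with $R$ decidable. Here $a|l$ denotes the first $l$ terms of $a$.

**(F5)** Some $\Sigma^1_1$ set $\Xi\subseteq\{0,1\}^{\mathbb N}$ is not Borel. Some set $O\subseteq\mathbb N$ is not $\Sigma^1_1$ although its complement is.

Finally, we need a way to store a binary sequence in one coefficient. For $\xi=(\xi_1,\xi_2,\ldots)\in\{0,1\}^{\mathbb N}$ put

$$\varphi(\xi)=2\pi\sum_{i\ge1}\xi_i3^{-i}\in[0,\pi],\qquad \theta(\xi)=\cos\varphi(\xi).$$

The map $\theta(\cdot)$ is a homeomorphism onto a compact set $\Theta\subseteq[-1,1]$, and $\theta(0)=1$. Reduction modulo $2\pi$ gives

$$\cos(3^{l-1}\varphi(\xi))\ge\tfrac12\ \text{ if }\xi_l=0,\qquad \cos(3^{l-1}\varphi(\xi))\le-\tfrac12\ \text{ if }\xi_l=1. \tag{2}$$

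## 3 Value convergence

In this section only, the right hand side of $(S)$ may be an arbitrary vector $b_\sigma$ at each word $\sigma$.

**Assumption 3.1** *The matrices $G_0$ and $G_1$ agree in the columns of all free activities.*

We need a closedness lemma, whose proof is in the appendix.

**Lemma 3.2** *Let $A,G$ be real matrices of the same size. Put $(Mx)_\emptyset=Ax_\emptyset$ and $(Mx)_{\sigma j}=Gx_\sigma+Ax_{\sigma j}$. Then the set $\mathcal C=\{(b_\sigma):Mx\ge b\text{ for some }x\}$ is closed.*

**Theorem 3.3 (Value convergence)** *Under assumption 3.1, for every right hand side,*

$$C^*=\lim_{N\to\infty}C^*(N)=\sup\{B(y):y\text{ is feasible for }(D)\text{ and has finite support}\}.$$

*If this value is finite, then $(S)$ has an optimal solution.*

**Proof:** Since $c\ge0$, the feasible solutions of the programs $(D(N))$, extended by zeros, are exactly the finitely supported feasible solutions of $(D)$. This gives the second equality.

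Suppose that $r=\lim C^*(N)$ is finite, and let $x^N$ be optimal for $(P(N))$, extended by zeros. At each word, every activity that is not free is bounded in $N$, by its cost or by its capacity. Along a subsequence all these coordinates converge, to $\bar x$ say.

Move their contributions to the right hand side, and count the sign restrictions on the free activities as rows. By assumption 3.1, what remains is a system as in lemma 3.2. The right hand side produced by $x^N$ agrees, on words of length less than $N$, with an element of $\mathcal C$. Hence the right hand side produced by $\bar x$ lies in $\mathcal C$, and $\bar x$ extends to a solution of all the constraints. Its cost is at most $r$ by Fatou's lemma. □

## 4 The optimal value functions

The *strict epigraph* of $f$ is $\{(z,r):f(z)<r\}$. We call $f$ an *$L$-envelope* if it is the supremum of a nonempty family of affine functions $\beta_0+\sum_i\beta_iz_i$ with $\sum_{i=0}^d|\beta_i|\le L$.

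**Theorem 4.1 (Representation)** *Let $f:\mathbb R^d\to[0,\infty]$.*

*(i) $f$ is the optimal value function of a stationary program if and only if it is convex and its strict epigraph is analytic.*

*(ii) $f$ is the optimal value function of a stationary program with an outside supplier if and only if it is an $L$-envelope for some $L<\infty$.*

*In each case, the program can be chosen with rational data if and only if, in addition, the strict epigraph of $f$ is $\Sigma^1_1$.*

We construct the programs uniformly in a parameter. Until the end of proposition 4.4, fix a $\Sigma^1_1$ set $E\subseteq\{0,1\}^{\mathbb N}\times\mathbb R^d\times[0,\infty)$ with convex sections $E_\xi$. Put

$$f_\xi(z)=\inf\{r:(z,r)\in E_\xi\},\qquad K_\xi=\{0\}\cup\{\lambda(1,z,r):\lambda>0,\ (z,r)\in E_\xi\}.$$

Thus $K_\xi$ is a convex cone in $\mathbb R^k$, where $k=d+2$. We write $\varphi=\varphi(\xi)$ and $\theta=\theta(\xi)$.

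### 4.1 A machine that prints the cone

A *machine* is a finite directed graph with a start state and $\kappa\ge1$ counters $n_1,\ldots,n_\kappa$, initially zero. Each edge carries one of the following instructions.

| Instruction | Legal when | Effect |
|---|---|---|
| inc $i$ | always | adds one to $n_i$ |
| dec $i$ | $n_i>0$ | subtracts one from $n_i$ |
| zero $i$ | $n_i=0$ | none |
| ask $s$, with $s=\pm1$ | $s\cos(n_1\varphi)>0$ | none |
| print $D$, with $D\in\{-1,1\}^k$ | always | prints $D$ |

A *run* is a finite or infinite path from the start state all of whose steps are legal. It is *productive* if it prints infinitely many vectors $D_1,D_2,\ldots$. Its *output* is then $\sum_l2^{-l}D_l$.

The next lemma is a form of the classical description of $\Sigma^1_1$ sets by nondeterministic machines (see Staiger [18]). It is proved in the appendix.

**Lemma 4.2** *There is a machine, with a distinguished loop $e_0$ at a state $T_0$, such that for every $\xi$:*

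*(i) whenever a finite run ends at a state with an outgoing ask edge, $n_1$ is a power of 3;*

*(ii) every infinite run is productive or eventually uses only $e_0$;*

*(iii) the outputs of the productive runs form the set $K_\xi\cap[-1,1]^k$.*

### 4.2 A linear description of the runs

We divide a quantity of mass among the paths of the machine. Mass $m$ whose counter equals $n$ is represented by $(m,a,q)=m(1,2^{-n},4^{-n})$. At this point the linear form

$$Q_j(m,a,q)=m-2^{j+1}a+4^jq$$

has the value $m(1-2^{j-n})^2$. This is zero for $j=n$ and at least $m/4$ for $j\ne n$. Requiring every share to keep these forms nonnegative will prevent a division of the mass from altering the counters.

We now define finitely many *types*. A type $T$ has a rational polyhedral cone $P_T$ of *labels*, some coordinates of which form the *input*. It also has finitely many *calls*. A call is a linear map from the labels of $T$ to the inputs of a specified type.

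**Launch.** The input is $(t,z)\in\mathbb R^{1+d}$. The other coordinates are $r\ge0$ and $m$. There is one call, to the start state, with value $(m,m\mathbf 1,m\mathbf 1,(t,z,r))$.

**Audit $s$, for $s\in\{-1,0,1\}$.** The label is its input $(m,a,q,g,\tilde g)\in\mathbb R^5$, subject to

$$m-2a+q+sg/4\ge0.$$

The type calls itself with value $(m/4,\ a/2,\ q,\ \tilde g/4,\ (2\theta\tilde g-g)/4)$.

**States of the machine.** Each state is a type, with input $(m,a,q,p)\in\mathbb R\times\mathbb R^\kappa\times\mathbb R^\kappa\times\mathbb R^k$. The other coordinates are *shares* $(m_e,a_e,q_e,p_e)$, one for each outgoing edge $e$. The constraints are:

- the shares sum to the input, and $\|p_e\|\le m_e$ for every $e$;
- $a_{e,i}=q_{e,i}=m_e$ if $e$ is zero $i$;
- $Q_0(m_e,a_{e,i},q_{e,i})\ge m_e/4$ if $e$ is dec $i$.

Each edge $e$ has a *continuation call*, which passes its share to the state at the head of $e$ with these changes:

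- inc $i$ replaces $(a_{e,i},q_{e,i})$ by $(a_{e,i}/2,q_{e,i}/4)$;
- dec $i$ replaces it by $(2a_{e,i},4q_{e,i})$;
- print $D$ replaces $p_e$ by $2p_e-m_eD$.

For each edge $e$ and each counter $i$, audit $0$ is called with value $(m_e,a_{e,i},q_{e,i},m_e,\theta m_e)$. If $e$ is ask $s$, then audit $s$ is also called with this value for $i=1$.

The cones do not depend on $\theta$, and the norms of the calls are bounded uniformly in $\theta$.

Following all calls from a launch root produces a finitely branching tree. A *labelling* assigns to each node $\nu$ a point of the cone of its type. Given $z$, the *error* $\eta_\nu$ is the distance between the input at $\nu$ and the value passed to $\nu$ by its parent. At the root, it is the distance between the input and $(1,z)$. Set

$$\delta=\sum_\nu4^{|\nu|}\eta_\nu,$$

where $|\nu|$ is the depth of $\nu$. We identify a finite run $\tau$ with the node, of depth $|\tau|+1$, reached by the corresponding continuation calls. Its input is written $(m_\tau,a_\tau,q_\tau,p_\tau)$.

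**Lemma 4.3** *(i) Let $(z,r)\in E_\xi$. There is a labelling with $\delta=0$ and root coordinate $r$, all of whose labels have norm at most $\|(1,z,r)\|$. Its state nodes with nonzero label lie on one productive run.*

*(ii) Let a labelling have root coordinate $r$ and $\delta<\infty$. Suppose that*

$$\lim_{t\to\infty}m_{\tau e_0^t}=0\quad\text{for every finite run }\tau\text{ ending at }T_0. \tag{3}$$

*Then $K_\xi$ contains a point at distance at most $(8\kappa+2)\delta$ from $(1,z,r)$. In particular, $\delta=0$ implies $(z,r)\in E_\xi$.*

**Proof:** By the recurrence for cosines, $j$ error-free steps of an audit take $(m,a,q,m,\theta m)$ to

$$4^{-j}\big(m,\ 2^ja,\ 4^jq,\ m\cos j\varphi,\ m\cos(j+1)\varphi\big).$$

The audit constraint at this point is

$$4^{-j}\big(Q_j(m,a,q)+\tfrac14sm\cos j\varphi\big)\ge0. \tag{4}$$

*(i)* Put $m=\|(1,z,r)\|$, and choose a productive run with output $(1,z,r)/m$. Give the whole input, at each step, to the next edge of this run. When the counters are $n$ and $l$ vectors have been printed, the input satisfies

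$$a_i=m2^{-n_i},\qquad q_i=m4^{-n_i},\qquad p=m\sum_{j\ge1}2^{-j}D_{l+j}.$$

The state constraints hold because the run is legal. Inequality (4) holds for $j\ne n_i$ because $Q_j\ge m/4$. It holds for $j=n_i$ because either $s=0$ or the ask edge is legal. All nodes off this run and its audits receive zero labels. The bound on the labels is clear.

*(ii)* We first bound the mass sent along illegal edges, and then turn the remaining mass into a measure on runs.

*Step 1: the audits.* Let $\tau$ be a finite run with counters $n$, so that $n_i\le|\tau|$. Let $e$ leave its last state, and write $m_{\tau,e}$ for the mass of the share of $e$. Define

$$\Phi_{\tau,e}=\sum_iQ_{n_i}(m_e,a_{e,i},q_{e,i}).$$

Let $\delta_{\tau,e}$ be the part of $\delta$ coming from the audit chains called for $e$ at $\tau$.

Consider one such chain, for counter $i$, and let $\delta'$ be its contribution to $\delta$. Its nodes have depth at least $|\tau|+2$, and the audit map has norm at most one. So each input on the chain differs from its error-free value by at most $4^{-|\tau|-2}\delta'$. The linear form in the audit constraint has norm less than 5. Using step $j=n_i$ of the chain, we obtain

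$$Q_{n_i}(m_e,a_{e,i},q_{e,i})+\tfrac14sm_e\cos n_i\varphi\ge-5\cdot4^{n_i-|\tau|-2}\delta'\ge-\delta'.$$

It follows that

$$\Phi_{\tau,e}\ge-\delta_{\tau,e}\ \text{ always},\qquad \Phi_{\tau,e}\ge\tfrac18m_{\tau,e}-\delta_{\tau,e}\ \text{ if }e\text{ is illegal after }\tau. \tag{5}$$

The first inequality uses the audits with $s=0$. For the second we improve the bound on one summand:

- An illegal zero $i$ has $n_i\ge1$, so that $Q_{n_i}=m_e(2^{n_i}-1)^2\ge m_e$.
- An illegal dec $i$ has $n_i=0$, so that $Q_{n_i}\ge m_e/4$.
- An illegal ask $s$ has $s\cos n_1\varphi\le-1/2$, by (2) and lemma 4.2(i). Audit $s$ then gives $Q_{n_1}\ge m_e/8-\delta'$.

*Step 2: the illegal mass.* Define $\Phi_\tau$ in the same way from the input at $\tau$. Then $\Phi_\tau=\sum_e\Phi_{\tau,e}$. We have $Q_{n+1}(m,a/2,q/4)=Q_n(m,a,q)$, and $Q_n$ has norm at most $4^{n+1}$. Therefore, for legal $e$,

$$|\Phi_{\tau e}-\Phi_{\tau,e}|\le\kappa\,4^{|\tau e|+1}\eta_{\tau e}.$$

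For the empty run, $Q_0(m,m,m)=0$ gives $|\Phi_\emptyset|\le4\kappa\eta_\emptyset$. Telescoping over the runs of length at most $t$ yields

$$\sum_{|\tau|\le t}\ \sum_{e\text{ illegal}}\Phi_{\tau,e}+\sum_{|\tau|=t}\ \sum_{e\text{ legal}}\Phi_{\tau,e}\le\kappa\sum_\tau4^{|\tau|+1}\eta_\tau.$$

The audit chains are disjoint from each other and from the runs. Inserting (5) and letting $t\to\infty$, we get

$$\sum_\tau\sum_{e\text{ illegal}}m_{\tau,e}\le8\kappa\delta. \tag{6}$$

*Step 3: a measure on runs.* If $\tau$ has printed $D_1,\ldots,D_l$, where $l=l(\tau)$, put

$$o_\tau=\sum_{j\le l}2^{-j}D_j,\qquad w_\tau=m_\tau o_\tau+2^{-l}p_\tau.$$

The map $(m,p)\mapsto(m,mo_\tau+2^{-l}p)$ has norm at most one. Its value on a share is preserved by the continuation call, since for a printing edge

$$m(o_\tau+2^{-l-1}D)+2^{-l-1}(2p-mD)=mo_\tau+2^{-l}p.$$

Consequently

$$\zeta_\tau:=\Big\|(m_\tau,w_\tau)-\sum_{e\text{ legal}}(m_{\tau e},w_{\tau e})\Big\|\le\sum_{e\text{ illegal}}m_{\tau,e}+\sum_{e\text{ legal}}\eta_{\tau e},$$

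and $\sum_\tau\zeta_\tau\le(8\kappa+1)\delta$ by (6). Write $\tau'\succeq\tau$ when the run $\tau'$ extends $\tau$. The limits

$$(\bar m_\tau,\bar w_\tau)=\lim_{t\to\infty}\sum_{\tau'\succeq\tau,\ |\tau'|=t}(m_{\tau'},w_{\tau'})$$

then exist, and differ from $(m_\tau,w_\tau)$ by at most $\sum_{\tau'\succeq\tau}\zeta_{\tau'}$. They are additive over the legal one-step extensions of $\tau$, and $\bar m_\tau\ge0$. Hence there is a finite Borel measure $\mu$ on the infinite runs that gives mass $\bar m_\tau$ to the extensions of $\tau$.

By (3) and the summability of $\zeta$, each of the countably many runs $\tau e_0e_0\cdots$ is $\mu$-null. By lemma 4.2(ii), almost every run is productive.

*Step 4: the barycenter.* For $\tau'\succeq\tau$, the bound $\|p_{\tau'}\|\le m_{\tau'}$ gives $\|w_{\tau'}-m_{\tau'}o_\tau\|\le2^{-l(\tau)}m_{\tau'}$. Therefore

$$\|\bar w_\tau-\bar m_\tau o_\tau\|\le2^{-l(\tau)}\bar m_\tau.$$

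Sum over the runs of length $t$ and let $t\to\infty$. Dominated convergence gives $\bar w_\emptyset=\int o\,d\mu$, where $o$ is the output.

The mean of a bounded random vector with values in a convex subset of $\mathbb R^k$ belongs to that subset, whether or not it is closed (Rubin and Wesler [17]). Indeed, if it did not, some hyperplane through the mean would have the set on one side. The vector would lie in that hyperplane almost surely, and induction on the dimension applies. Since $o\in K_\xi$ almost everywhere and $K_\xi$ is a convex cone containing zero, $\bar w_\emptyset\in K_\xi$.

Finally, $\|\bar w_\emptyset-w_\emptyset\|\le(8\kappa+1)\delta$, and $w_\emptyset=p_\emptyset$ is within $\delta$ of $(1,z,r)$. □

### 4.3 The linear program

Say that a stationary program *represents* $E_\xi$ if $v=f_\xi$ and, for each $(z,r)\in E_\xi$, it has a feasible solution of cost $r$ at $z$.

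**Proposition 4.4** *(i) There is a rational family whose member at $\theta(\xi)$ represents $E_\xi$ for every $\xi$.*

*(ii) Suppose the sets $E_\xi$ are uniformly bounded. Then the family in (i) can be chosen with $G_0,G_1\ge0$, with only two free activities, and with $G_0$ and $G_1$ differing in only one entry of the two free columns.*

*(iii) For each $L<\infty$ there is a rational family with an outside supplier whose member at $\theta(\xi)$ represents $E_\xi$ whenever $f_\xi$ is an $L$-envelope.*

**Proof:** Give the calls distinct binary codes of a common length $\ell\ge1$, with code $0^\ell$ for the continuation call of $e_0$. Concatenation assigns to each node $\nu$ of the tree of calls a word $\sigma(\nu)$ of length $\ell|\nu|$. Let $U$ be the direct sum of the input spaces of all types, and let $\Lambda\ge1$ be rational.

*The program.* At each word $\sigma$ the variables are a vector $u_T$ for each type $T$, buffers $s_i\in U^{\{0,1\}^i}$ for $0\le i\le\ell$, a stock $I\ge0$, and an order $W\ge0$. The constraints within a period are:

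- $u_T\in P_T$ for every $T$, and $s_0$ is the list of the inputs of the $u_T$.
- The entry of $s_\ell$ at the code of a call from $T$ to $T'$ is the value of that call on $u_T$, placed in the summand $T'$ of $U$. Entries at unused codes are zero.
- $I\ge m^0$, where $m^0$ is the mass coordinate of the input of $u_{T_0}$.

Let $s[j]$ be the half of a buffer whose indices begin with $j$, with that first digit deleted. The constraints between periods are

$$s_i(\sigma j)=\Lambda\,s_{i+1}(\sigma)[j]\quad(0\le i<\ell),\qquad I(\sigma j)\le\tfrac{\Lambda}{2}I(\sigma)+jW(\sigma). \tag{7}$$

At the empty word, the right hand sides in (7) are replaced by zero, except that the launch component of $s_0$ equals $(1,z)$. The launch coordinate $r$ has cost one, and all other costs are zero. After splitting equations and unrestricted variables, this is a rational family of the form $(S)$ with $b=0$. The buffers deliver the value of a call, multiplied by $\Lambda^\ell$, after the $\ell$ tosses that spell its code.

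*From points to solutions.* Let $(z,r)\in E_\xi$, and take the labelling of lemma 4.3(i). For each node $\nu$ of type $T$, let $u_T(\sigma(\nu))$ be its label multiplied by $\Lambda^{\ell|\nu|}$. Set all other $u_T(\sigma)$ to zero, and fill the buffers as prescribed. Since the labelling has no errors, all constraints not involving $I$ hold.

The words with $m^0\ne0$ lie on the code of a productive run, which is an infinite binary word with infinitely many ones. Every ray $\sigma,\sigma0,\sigma00,\ldots$ therefore contains only finitely many of them. So

$$I(\sigma)=\max_{t\ge0}\,(2/\Lambda)^t\,m^0(\sigma0^t),\qquad W(\sigma)=I(\sigma1)$$

are finite, and they satisfy $I\ge m^0$ and (7). Also $I(\emptyset)=0$, because the code of the launch call contains a one. This solution has cost $r$. Thus $v\le f_\xi$, and in each of the three cases it remains to prove $v\ge f_\xi$.

*(i)* Take $\Lambda=1$. Given a feasible solution, label each node $\nu$ of type $T$ by $u_T(\sigma(\nu))$. Then $\delta=0$. By (7), $0\le m^0(\sigma0^t)\le2^{-t}I(\sigma)$, which gives (3). Lemma 4.3(ii) shows that $(z,r(\emptyset))\in E_\xi$. The cost is at least $r(\emptyset)$, hence at least $f_\xi(z)$.

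*(ii)* Again take $\Lambda=1$. In the solutions constructed above, all variables other than $I$ and $W$ are bounded in absolute value by one integer $R$. Impose these bounds.

Each equation in (7) has the form $s(\sigma j)=\tilde s(\sigma)$ for two scalar variables. Introduce variables $g^\pm\in[0,2R]$, with the constraints $g^\pm=R\pm\tilde s$ within each period. Replace the equation by the equivalent inequalities

$$g^+(\sigma)-s(\sigma j)\ge R,\qquad g^-(\sigma)+s(\sigma j)\ge R.$$

At the empty word, choose their right hand sides so as to prescribe the initial value of $s$. The constructed solutions remain feasible, and the argument in (i) still applies. Every coefficient of a variable from the previous period is now nonnegative. Only $I$ and $W$ are free, and the only entry in their columns that depends on $j$ is the coefficient of $W$ in (7).

*(iii)* Take $\Lambda=8/\alpha$, and add an outside supplier $\varepsilon\ge0$ whose unit cost $\Gamma$ will be chosen below. Consider a feasible solution, and put

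$$\tilde\varepsilon(\sigma)=\Lambda^{-|\sigma|}\varepsilon(\sigma),\qquad \Delta=\sum_\sigma(\alpha/2)^{|\sigma|}\varepsilon(\sigma)=\sum_\sigma4^{|\sigma|}\tilde\varepsilon(\sigma)<\infty.$$

Divide the variables at $\sigma$ by $\Lambda^{|\sigma|}$, and $W$ by one further factor $\Lambda$. The constraints of the program in (i) then hold at $\sigma$ with violation at most $\tilde\varepsilon(\sigma)$. The constants $\gamma_i$ below do not depend on $\xi$, $z$, $\Gamma$ or the solution.

By Hoffman's theorem [6], the distance from a point to a fixed nonempty polyhedron is at most a constant times its largest violation of the defining inequalities. So we can label each node $\nu$ of type $T$ by a point of $P_T$ within $\gamma_1\tilde\varepsilon(\sigma(\nu))$ of the rescaled $u_T(\sigma(\nu))$.

The error $\eta_\nu$ is then at most $\gamma_2$ times the sum of $\tilde\varepsilon$ along the binary path from the code of the parent of $\nu$ to $\sigma(\nu)$, endpoints included. For the root, this path consists of the empty word alone. The words on the path have length at least $|\nu|-1$, and each word lies on at most $2^\ell+1$ such paths. Hence $\delta\le\gamma_3\Delta$.

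The rescaled variables satisfy $I(\sigma0)\le I(\sigma)/2+\tilde\varepsilon(\sigma0)$ and $m^0\le I+\tilde\varepsilon$. Since $\tilde\varepsilon\to0$ along every ray, (3) holds.

Let $\hat r\le r(\emptyset)+\gamma_1\Delta$ be the root coordinate of the labelling. For each affine function in the envelope defining $f_\xi$, the linear form $\beta_0t+\sum_i\beta_iz_i-r$ is nonpositive on $K_\xi$ and has norm at most $L+1$. Lemma 4.3(ii) therefore gives

$$f_\xi(z)\le\hat r+(L+1)(8\kappa+2)\delta\le r(\emptyset)+\big(\gamma_1+(L+1)(8\kappa+2)\gamma_3\big)\Delta.$$

Let $\Gamma$ be an integer exceeding the coefficient of $\Delta$. Then the right hand side is at most the cost of the solution. □

**Proof of theorem 4.1:** We begin with necessity. The function $v$ is convex, because the constraints and the objective are jointly linear in $(x,z)$. Moreover, $v(z)<r$ if and only if there are a point $x$ satisfying the constraints and a rational $r'<r$ bounding every partial sum of its cost. So the strict epigraph is analytic, and for rational data it is $\Sigma^1_1$ by (F2).

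If there is an outside supplier, let $F(t,z)$ be the optimal value with $b,h$ replaced by $tb,th$. This function is finite, convex and positively homogeneous on $\mathbb R^{1+d}$. It is therefore the support function of a nonempty compact set, and $v=F(1,\cdot)$ is an $L$-envelope for some $L$.

For sufficiency, note that an $L$-envelope is convex and continuous. So in both cases the strict epigraph of $f$ is convex and analytic. By (F3) it is a section $E_\xi$ of a $\Sigma^1_1$ set $E$, which we intersect with $\{r\ge0\}$. Replace every section by its convex hull. By Carathéodory's theorem and (F2), the resulting set is still $\Sigma^1_1$. Now apply proposition 4.4(i) or (iii).

If the strict epigraph is itself $\Sigma^1_1$, use it for every section and take $\xi=0$. Then $\theta=1$, and the data are rational. □

## 5 Dual problems and shadow prices

To rule out all duals at once we need a broad definition. Let programs be indexed by a Polish space $Z$, with data depending continuously on $t\in Z$.

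**Definition 5.1** *An* exact Borel dual *consists of a Polish space $Y$ and a Borel function $g:Z\times Y\to[-\infty,\infty]$ such that program $t$ has value $\sup_y g(t,y)$, for every $t$.*

*A* Borel price criterion *consists of a Polish space $Y$ and a Borel set $\mathcal R$ of triples such that a feasible $x$ is optimal for program $t$ if and only if $(t,x,y)\in\mathcal R$ for some $y\in Y$.*

Dual constraints are expressed by setting $g=-\infty$. Neither linearity nor attainment is required. The definition covers prices that are sequences, sequences of sequences, or elements of a separable Banach space. It allows countably many constraints involving series and iterated limits, and in particular the complementary slackness and transversality conditions of [15]. Theorem 3.3 supplies an exact Borel dual under assumption 3.1.

**Theorem 5.2** *(i) There are a rational stationary program with $d=2$ and $G_0,G_1\ge0$, and an analytic non-Borel set $Z_0\subseteq[0,1]$, with the following property. For $t\in[0,1]$ and $z=(t,t^2)$, both $(P)$ and $(D)$ have optimal solutions, and*

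$$B^*=0,\qquad C^*=\begin{cases}0&\text{if }t\in Z_0,\\1&\text{otherwise.}\end{cases}$$

*The program satisfies (1), and it violates assumption 3.1 in one matrix entry.*

*(ii) There are a rational family with an outside supplier and a fixed right hand side, and an analytic non-Borel set $\Theta_0\subseteq\Theta$, such that the optimal value is $0$ for $\theta\in\Theta_0$ and $1$ for $\theta\in\Theta\setminus\Theta_0$. The optimum is attained for every $\theta\in\Theta$.*

**Proof:** *(i)* Take $\Xi$ from (F5). Let $Z_0$ consist of the numbers $\sum_i\xi_i3^{-i}$ with $\xi\in\Xi$, together with the rationals in $[0,1]$. This set is dense, $\Sigma^1_1$, and not Borel. Let every section of $E$ be the convex hull of

$$\{(t,t^2,0):t\in Z_0\}\cup\{(t,t^2,1):t\in[0,1]\},$$

and apply proposition 4.4(ii) with $\xi=0$. A convex combination of points $(t_i,t_i^2)$ with positive weights equals $(t,t^2)$ only if every $t_i$ equals $t$. This gives the stated value of $C^*$, and its attainment.

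Since $G_0,G_1\ge0$, condition (1) holds, and with it weak duality [15, theorem 3.3]. The dual feasible set does not depend on $z$, and for each feasible $y$ the value $B(y)$ is affine in $z$. It is nonpositive at $(t,t^2)$ for $t\in Z_0$, and so by density for all $t\in[0,1]$. Hence $y=0$ is optimal.

*(ii)* Apply proposition 4.4(iii) with $d=0$, $L=1$ and $E_\xi=\{r\ge0:r\ge1\text{ or }\xi\in\Xi\}$. Put $\Theta_0=\theta(\Xi)$. □

In (i), strong duality holds exactly for $t\in Z_0$. So even under (1), no Borel condition on the data is both necessary and sufficient for strong duality.

**Corollary 5.3 (Nonexistence of exact duals)** *Neither family in theorem 5.2 has an exact Borel dual or a Borel price criterion.*

**Proof:** Let $Z_1$ be the set of parameters with optimal value one. Its complement is analytic and not Borel, so $Z_1$ is not analytic, by (F1). An exact Borel dual would make $Z_1$ the projection of the Borel set $\{g>0\}$. A Borel price criterion would make it the projection of the Borel set

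$$\{(t,x,y)\in\mathcal R:x\text{ is feasible for program }t\text{ and }C(x)=1\}.$$

Both are impossible. □

**Remarks:**

1. The corollary passes to every class of programs that contains one of these families, in particular to the whole class $(P)$.
2. In (i) the points $z$ lie on the boundary of the domain of $v$. Part (ii) shows that the obstruction persists when the program is feasible for every first period right hand side.
3. The two parts cannot be combined. If $G_0,G_1\ge0$ and there is an outside supplier, any solution of $(P(N))$ can be continued by purchases alone at cost $O(\alpha^N)$. Thus $C^*(N)\to C^*$.

With an outside supplier, $v$ is finite and convex, so shadow prices for $z$ exist as subgradients. They may still be out of reach of every effectively specified dual.

**Theorem 5.4** *There is a rational stationary program with an outside supplier and $d=1$ such that $v(z)=\rho\max(z,0)$, where $\rho$ is not the supremum of any $\Sigma^1_1$ set of real numbers.*

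**Proof:** Take $O$ from (F5) and put $\rho=\sum_{n\in O}4^{-n}$. The inequality $\rho\max(z,0)<r$ holds if and only if $\max(z,0)\sum_{n\notin F}4^{-n}<r$ for some finite set $F$ disjoint from $O$. This is a $\Sigma^1_1$ condition, so theorem 4.1(ii) provides the program.

Suppose $\rho$ were the supremum of a $\Sigma^1_1$ set. Then both $r<\rho$ and $\rho<r$ would be $\Sigma^1_1$ conditions on rational $r$. But $n\in O$ if and only if

$$\Big|\rho-\sum_{i\in F}4^{-i}\Big|<\tfrac12\,4^{-n}$$

for some $F\subseteq\{0,\ldots,n\}$ containing $n$. So $O$ would be $\Sigma^1_1$, a contradiction. □

Here $\rho$ is both the optimal value at $z=1$ and the unique shadow price there. Consider any maximization problem in countably many real variables, with computable linear constraints and with objective and side conditions given by finitely many iterated limits of computable expressions. By (F2), its objective values form a $\Sigma^1_1$ set. No such problem has value $\rho$.

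We turn last to the planning horizon approach. Let $V(h)$ be the value of $(S)$ when the entire first period right hand side is $h$. Define $V_0=0$,

$$V_{\gamma+1}(h)=\inf\Big\{c'x+\frac\alpha2\sum_{j=0}^1V_\gamma(b-G_jx):Ax\ge h,\ x\ge0\Big\}, \tag{8}$$

and take suprema at limit ordinals. For finite $N$ we have $V_N(h)=C^*(N)$. The first assertion below is in the spirit of Maitra and Sudderth [9]. The second shows that their transfinite phenomenon occurs within one family of linear programs.

**Theorem 5.5** *For each stationary program with an outside supplier, $V_\gamma=V$ for some countable ordinal $\gamma$. For the family in theorem 5.2(ii), no single countable $\gamma$ serves for all $\theta\in\Theta$.*

**Proof:** The operator in (8) is monotone and preserves convexity. Splitting a feasible solution after its first period shows that the operator does not increase $V$. Hence the $V_\gamma$ increase with $\gamma$ and lie between $0$ and the finite function $V$. They are convex, and therefore continuous.

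Their values at the countably many rational points stabilize at a countable ordinal. By continuity, $V_{\gamma+1}=V_\gamma$ there. Choose at every word an $x$ within $\epsilon$ of the infimum in (8). Since $V_\gamma\ge0$, the resulting solution costs at most $V_\gamma(h)+\epsilon/(1-\alpha)$. Thus $V_\gamma=V$.

By continuity and the presence of the supplier, the infimum in (8) may be restricted to rational $x\ge0$ with $Ax>h$. By induction, $V_\gamma(h)$ is then a Borel function of $(\theta,h)$ for every countable $\gamma$. The optimal value in theorem 5.2(ii) is not Borel on $\Theta$, which proves the second assertion. □

## 6 An application to production planning with unreliable supply

Consider a variant of the production planning problem in [15], with constant unit costs $k,h\ge0$ for production $P$ and inventory $I$. Production is started one period ahead and has yield $\lambda_0$ or $\lambda_1$:

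$$\min\sum_\sigma(\alpha/2)^{|\sigma|}(kP_\sigma+hI_\sigma)$$

subject to

$$I_\emptyset\le0,\qquad I_\sigma+\lambda_jP_\sigma-I_{\sigma j}\ge d_{\sigma j},\qquad P_\sigma,I_\sigma\ge0.$$

If $k>0$ or $\lambda_0=\lambda_1$, theorem 3.3 applies for arbitrary demands $d_\sigma$. A feasible plan is then optimal if and only if finite horizon price systems come arbitrarily close to its cost. The same holds with any number of products and any time-invariant linear constraints linking them, provided each activity with a random yield has a positive cost or a capacity. No a priori bounds on optimal inventories or prices, such as those in [15, corollary 3.9], are needed.

Now let $k=h=0$, $\lambda_0=0$ and $\lambda_1=1$. Let $d_\sigma=1$ if $\sigma$ contains a one, and $d_\sigma=0$ otherwise. Producing $N$ units in every period solves $(P(N))$ at zero cost. The infinite problem is infeasible, since the inventory falls by at least one unit per period along $1,10,100,\ldots$. Every finite drought can be provided for, but no single order provides for all of them.

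The stock $I$ and the order $W$ in (7) reproduce this situation. Theorem 5.2(i) shows how far its effect can reach. In a multiproduct model where every other activity is capacitated, one costless input with an unreliable supplier can leave no Borel price condition that characterizes the optimal plans.

## Appendix

**Proof of lemma 3.2:** We repair slack rows by adding delayed homogeneous solutions. This idea appears, for a single integer trajectory with constant right hand side, in [21, lemma 7], where it is credited to Wang and Tan.

We use the following form of a theorem of Toeplitz [20].

(∗) *A system of countably many linear equations and finitely many weak linear inequalities, each in finitely many unknowns, is solvable if every finite subsystem is.*

For equations alone, the right hand sides define a linear functional on the span of the rows, and any linear extension of it gives a solution. In general, project the solution set of the first $N$ equations onto the unknowns that occur in the inequalities. These affine spaces decrease with $N$, and so they stabilize. The final space contains a point satisfying the inequalities. Replace the inequalities by equations fixing that point.

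First consider a single path, with $(Mp)_t=Gp_{t-1}+Ap_t$ for $t\ge0$ and $p_t=0$ for $t<0$. Call row $i$ *tight at time $t$* if some finitely supported $y\ge0$ has $y_{t,i}>0$ and $y'Mp=0$ for all $p$. Applying this identity to delayed sequences shows that a row tight at $t+1$ is tight at $t$. Hence there are a time $t_0$ and a set $J$ of rows such that the rows in $J$ are tight at all times, and no other row is tight at $t_0$.

We claim that some sequence $p$ satisfies

$$(Mp)_{t,i}=0\ \ (i\in J,\ t\ge0),\qquad (Mp)_t\ge0\ \ (t<t_0),\qquad (Mp)_{t_0,i}\ge1\ \ (i\notin J). \tag{9}$$

Fix $N\ge t_0$. For each $i\notin J$, Farkas' lemma gives a sequence with $(Mp)_t\ge0$ for $t\le N$ and $(Mp)_{t_0,i}\ge1$, since otherwise row $i$ would be tight at $t_0$. The sum of these sequences satisfies the inequalities in (9). It also satisfies any prescribed finite set of the equations, once $N$ covers the supports of the corresponding vectors $y$. The claim follows from (∗).

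Return to the tree, and suppose $Mx^k\ge b^k$ with $b^k\to b$. Fix $\sigma$ and $i\in J$. Apply a vector $y$ witnessing tightness at time $|\sigma|$ along a path through $\sigma$. Then $y'(Mx^k-b^k)=-y'b^k$, so the slack of row $i$ at $\sigma$ is bounded in $k$. Pass to a subsequence along which all these slacks converge, to $s_{\sigma,i}\ge0$. Consider the system

$$(Mx)_{\sigma,i}=b_{\sigma,i}+s_{\sigma,i}\ \ (i\in J,\text{ all }\sigma),\qquad (Mx)_{\sigma,i}\ge b_{\sigma,i}\ \ (i\notin J,\ |\sigma|<t_0).$$

Each finite subsystem is solvable, because the solvable right hand sides of a finite linear system form a closed set. By (∗) the whole system has a solution $x$.

Now replace $x_\sigma$ by $x_\sigma+\sum_{n\ge0}\lambda_np_{|\sigma|-n}$, which is a finite sum. Choose $\lambda_0,\lambda_1,\ldots\ge0$ in turn, with $\lambda_n$ large enough to satisfy the rows outside $J$ at the finitely many words of length $n+t_0$. By (9) this is possible, it leaves the rows in $J$ unchanged, and it decreases no row at shorter words. The result satisfies $Mx\ge b$. □

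**Proof of lemma 4.2:** By (F2), the pairs $(\xi,(D_l))$ with $\sum_l2^{-l}D_l\in K_\xi$ form a $\Sigma^1_1$ set. By (F4) there is a decidable relation $R$ such that

$$\sum_l2^{-l}D_l\in K_\xi\iff\exists\beta\in\mathbb N^{\mathbb N}\ \forall l\ge1\ \ R(\xi|l,D|l,\beta|l).$$

Every computable function can be evaluated by a deterministic machine using inc, dec and zero instructions (Minsky [11]). Free choices can be made by zero edges on a counter that is never incremented. Our machine works in rounds $l=1,2,\ldots$, and keeps the results of earlier rounds coded in its counters.

**Round $l$**

**Step 1.** Clear a counter and enter $T_0$. Increment that counter along the loop $e_0$ any number of times, and leave. Record its value as $\beta_l$.

**Step 2.** Choose $D_l\in\{-1,1\}^k$.

**Step 3.** Put $3^{l-1}$ in counter 1, and take one of two edges, ask $1$ or ask $-1$. By (2) exactly one is legal, and it determines $\xi_l$.

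**Step 4.** Evaluate $R(\xi|l,D|l,\beta|l)$. If it is false, enter a state with no outgoing edge. Otherwise print $D_l$ and begin the next round.

Property (i) is immediate. Only the loop in step 1 can continue forever within a round, which gives (ii). By the choice of $R$, a sequence $(D_l)$ is printed by some run exactly when $\sum_l2^{-l}D_l\in K_\xi$. Every point of $[-1,1]^k$ has an expansion of this form, which gives (iii). □
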